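# THE COST OF ADAPTIVE MECHANISM CHANGES IN CAUSAL BANDITS

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal model lets a bandit learner share data between actions, provided that its mechanisms are stable. We determine how much stability is needed. The learner knows a causal graph on finite-valued variables, but need not know any of its mechanisms. The loss is adversarial, and an adaptive adversary may replace the other mechanisms at most $S$ times in $T$ rounds, at undisclosed times. Given $S$ and $T$, our algorithm, *Doubly Robust EXP4*, has pseudo-regret of order

$$\sqrt T+\min\{S^2,\sqrt{ST}\}$$

against the best fixed action. The hidden factors are polynomial in the size of the conditional probability tables, and polylogarithmic in $T$ and in the number of actions. We prove a matching lower bound on a chain of $O(\log T)$ ternary mediators. Up to these factors, the worst-case regret therefore has three phases: $T^{1/4}$ changes are free, the cost is quadratic up to $T^{1/3}$ changes, and it is $\sqrt{ST}$ afterwards. The same rate is optimal for episodic tabular MDPs with adversarial losses, bandit feedback, and $S$ adaptive changes of the transitions. We also show that knowledge of $S$ cannot be dropped, and we give a best-of-both-worlds version. The results are statistical: the algorithm is not computationally efficient.

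## 1 Introduction

We consider bandits in which an action $A$ reaches the loss through a network of observed variables, schematically $A\to X_1\to\dots\to X_n\to\ell\leftarrow U$, where $U$ is unobserved and adversarial. For example, a drug combination ($A$) triggers a cascade of responses in a pathogen ($X_1,\dots,X_n$), whose clinical value ($\ell$) depends on outside conditions ($U$). There are exponentially many combinations, but they share a small number of mechanisms. These mechanisms are unknown, and from time to time they change, possibly in reaction to past treatments.

Causal bandits (Lattimore et al., 2016; Lu et al., 2020) and bandits with mediator feedback (Eldowa et al., 2024) exploit such sharing. Anonymous (2027) connected the two areas and obtained best-of-both-worlds guarantees for the graph $A\to Z\to\ell\leftarrow U$ with a known and fixed mechanism $A\to Z$. That work asks about unknown mechanisms, drifting mechanisms, and more general graphs. We treat the three extensions together, measuring drift by the number $S$ of changes.

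The extreme cases are understood, mainly through work on Markov decision processes (MDPs). With unknown fixed mechanisms and adversarial losses, regret of order $\sqrt T$ is attainable (Jin et al., 2020; Liu et al., 2025). If the mechanisms change in every round, regret can remain linear for exponentially long (Tian et al., 2021).

Two approaches cover intermediate cases. Jin et al. (2023) obtain $\widetilde O(\sqrt T+C^P)$, where $C^P$ is the cumulative distance of the mechanisms from a single fixed one. One change in the middle of the game can make $C^P$ linear. Tracking methods obtain $\widetilde O(\sqrt{ST})$, even against a changing comparator, when the losses are also stationary between changes (Wei & Luo, 2021). Neither preserves the $\sqrt T$ rate when $S$ is a positive power of $T$.

We show that this rate survives until $S=T^{1/4}$, and in general no further. It survives because the mechanisms need not be tracked accurately. A doubly robust estimator has bias governed by the *squared* tracking errors, which sum to about $S$, whereas the errors themselves sum to about $\sqrt{ST}$.

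It breaks down because an adversary can hide a good action from $S$ probes, by replacing the mechanisms after each probe. Certifying that a part of the network is bad therefore costs about $S$. One upstream change sends different actions to that part and voids the certificate. With $K\le S$ such changes, the learner either pays $KS$ or overlooks an action that gains $T/K$. The best choice of $K$ gives $\min\{S^2,\sqrt{ST}\}$.

Table 1 compares the rates, and Appendix A.1 discusses further literature. Our contributions are the following.

- **An algorithm for unknown, changing mechanisms and adversarial losses.** For known $S$ and any known finite graph, its regret is of order $\sqrt T+\min\{S^2,\sqrt{ST}\}$, up to the factors described above (Theorem 4.1).
- **A matching lower bound for adaptive changes.** It holds on a chain of logarithmic length, with a fixed and known loss. The construction also shows that $S$ must be known, and that the improvement over $\sqrt{ST}$ disappears if $U$ can act upstream (Theorem 4.2).
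- **A best-of-both-worlds guarantee.** For fixed and known $S$, one algorithm has $O(\sqrt T)$ regret always and $O(\log T)$ regret under a self-bounding constraint (Theorem 4.3).

Table 1: **Dependence of regret on $T$ and $S$**, omitting logarithms and polynomial factors in the model size.

| Paper | Mechanisms | Losses | Regret |
|---|---|---|---|
| Anonymous (2027) | known, fixed | adversarial | $\sqrt T$ |
| Jin et al. (2020) | unknown, fixed | adversarial | $\sqrt T$ |
| Jin et al. (2023) | unknown, corrupted | adversarial | $\sqrt T+C^P$, possibly $T$ at $S=1$ |
| Wei & Luo (2021) | unknown, $S$ oblivious changes | stationary between changes | $\sqrt{ST}$, changing comparator |
| This paper | unknown, $S$ adaptive changes, $S$ known | adversarial | $\sqrt T+\min\{S^2,\sqrt{ST}\}$, tight |

## 2 Problem setup

There is a set $\mathcal A$ of $N\ge2$ actions. Observed variables $X_1,\dots,X_n$ take at most $k$ values each and are generated in this order. Variable $X_i$ has a nonempty finite set $\mathcal R_i$ of *rows*, which index its conditional probability table. Let $\mathcal R$ be the disjoint union of these sets. A *mechanism* $M=(M_r)_{r\in\mathcal R}$ assigns a distribution to each row.

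For every action $a$ and prefix $x_{<i}$, a known rule specifies one of two things:

- a known distribution for $X_i$; or
- a row $r\in\mathcal R_i$, in which case $r$ is *visited* and $X_i\sim M_r$.

The final mediator $Z\in\mathcal Z$ is a known function of $(a,X_1,\dots,X_n)$, and it also counts as visited. Elements of $\mathcal R\cup\mathcal Z$ are called *sites*, and $d=|\mathcal R|+|\mathcal Z|$ is finite. We write $q_a^M(s)$ for the probability that action $a$ visits site $s$ under $M$. For a distribution $b$ on actions, $q_b^M=\sum_ab(a)q_a^M$.

In round $t$, the environment chooses a mechanism $M_t$ and a loss vector $\ell_t\in[0,1]^{\mathcal Z}$, using the past and its own randomness. Simultaneously, the learner draws $A_t\sim p_t$. It then observes all the variables and a loss $Y_t\in[0,1]$ whose conditional mean is $\ell_t(Z_t)$. We write $\mathbb E_t$ for expectation given the past and $(M_t,\ell_t)$. With $\bar\ell_t(a)=\sum_zq_a^{M_t}(z)\ell_t(z)$, the pseudo-regret is

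$$\mathrm{Reg}_T=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\big(\bar\ell_t(A_t)-\bar\ell_t(a)\big).$$

**Changes.** Let $S_T=|\{t<T:M_{t+1}\ne M_t\}|$. We assume that $S_T\le S$ almost surely, and that the learner knows $T\ge2$ and $S\le T$. One change may replace every row. Changes of $\ell_t$ are not counted.

**Relation to the causal setting.** In a graph without hidden confounders, a row is a variable together with values of its parents, and $Z$ lists the parents of the loss. Hard interventions, known soft interventions, and known mechanisms all fall under the first case of the rule.

With hidden confounders, let $C$ be the confounded component of $X_i$ among the non-intervened variables up to $X_i$. The conditional law of $X_i$ depends only on $C$ and on the earlier values of $C$ and its parents (Tian & Pearl, 2002). These data define a row, and $Z$ is defined likewise. Hence $d=O(n)$ when domains, in-degrees, and confounded components are bounded, although $N$ can be exponential in $n$.

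**Relation to MDPs.** In an episodic tabular MDP of horizon $H$, take the deterministic policies as actions and the step–state–action triples as rows. Let one more variable select a uniformly random step, and let $Z$ be the triple at that step. The MDP regret is $H\cdot\mathrm{Reg}_T$, and $n,d,k,\log N$ are polynomial in the size of the MDP.

## 3 Doubly Robust EXP4

The algorithm adds four elements to EXP4 (Auer et al., 2002): a rarely updated mechanism estimate, a doubly robust loss estimate, a baseline that protects against adversarial losses, and a bonus. We write $H^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$.

**Lazy mechanism estimates.** Let $\beta=k\log(T+1)+\log(dT^5)$. Each row $r$ has an estimate $\widehat M_r$, initially uniform, and its visits are grouped into *periods*. After each visit we check whether, for some $m$, the last $m$ outcomes of the current period have an empirical distribution $\nu$ with

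$$mH^2(\nu,\widehat M_r)>6\beta.\tag{1}$$

If so, the period ends and $\widehat M_r$ becomes the empirical distribution of the whole period. We abbreviate $\hat q=q^{\widehat M}$.

**Sampling.** Fix $\gamma\le1/(2d)$ and set $\eta=\gamma/(3n)$. Given cumulative loss estimates $\widehat L$ and bonuses $B$, define

$$\pi(a)\propto e^{-\eta(\widehat L(a)-B(a))},\qquad p=(1-\gamma d)\pi+\gamma\sum_s\boldsymbol e_{a_s},\qquad w_b(s)=\frac{\hat q_b(s)}{\hat q_p(s)}.\tag{2}$$

Here $a_s$ maximizes $\hat q_a(s)$, $\boldsymbol e_a$ is a unit vector, and $0/0=0$. Let $u(s)=\max_aw_a(s)$. Then

$$w_b\hat q_p=\hat q_b,\qquad w_\pi\le2,\qquad u(s)\in\{0\}\cup[1,1/\gamma].$$

**Doubly robust estimates.** Fix a baseline $c\in[0,1]^{\mathcal Z}$. Let $V_a(x_{\le i})$ be the mean of $c(Z)$ when the prefix $x_{\le i}$ is completed under $a$ and $\widehat M$. For $r\in\mathcal R_i$, let $Q_a(r,x)$ be the mean of $V_a(X_{<i},x)$ under $a$ and $\widehat M$, conditional on visiting $r$. Set it to zero if $\hat q_a(r)=0$. Put

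$$G_a(r,x)=Q_a(r,x)-\sum_{x'}\widehat M_r(x')Q_a(r,x').$$

With $X_r$ denoting the outcome at a visited row $r$, the estimate is

$$\hat\ell(a)=\sum_z\hat q_a(z)c(z)+w_a(Z)\big(Y-c(Z)\big)+\sum_{r\text{ visited}}w_a(r)G_a(r,X_r).\tag{3}$$

**Choosing the baseline.** The bias of (3) contains a product of the mechanism error and $\ell_t-c_t$. An adversarial $\ell_t$ cannot be predicted. We therefore choose $c_t$ so that these products cancel over time, whichever mechanism sequence is the true one.

Call a mechanism *rounded* if its entries are multiples of $1/(nkT^2)$. A *test* is a tuple $\theta=(\sigma,b,M'_{1:T},W)$, where:

- $\sigma\in\{-1,1\}$;
- $b=(b_t)$ is either a constant action or the learner's own sequence $(\pi_t)$;
- $M'_{1:T}$ is a sequence of rounded mechanisms with at most $S$ changes;
- $W\in[1,2T]$ is a power of two.

Let $\Theta$ be the set of tests. In round $t$, put $\alpha(z)=w_{b_t}(z)q_{p_t}^{M'_t}(z)$ and $\alpha'(z)=q_{b_t}^{M'_t}(z)$, and define

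$$h_t^\theta(z)=\begin{cases}\sigma\,\dfrac{\alpha(z)-\alpha'(z)}{6Wq_{p_t}^{M'_t}(z)}&\text{if }\alpha'(z)<4\alpha(z)\text{ and }w_{b_t}(z)\le W,\\[2mm]0&\text{otherwise.}\end{cases}\tag{4}$$

Then $|h_t^\theta|\le1/2$. Each test holds a capital $\mathcal K_t^\theta=\prod_{j\le t}(1+\xi_j^\theta)$, where $\xi_t^\theta=h_t^\theta(Z_t)(Y_t-c_t(Z_t))$. The baseline is

$$c_t(z)=\mathbb 1\Big(\sum_{\theta\in\Theta}\mathcal K_{t-1}^\theta h_t^\theta(z)>0\Big).\tag{5}$$

**Bonus.** Define

$$\Lambda_0=32\beta d(S+1)(\log_2T+3)+12n\log T,\qquad\Lambda=118n^4\Lambda_0+6\log(|\Theta|^2T^3).$$

The cumulative bias of an action will be of order $\Lambda$ times its largest importance weight. The bonus pays this amount in advance. Each site has a credit $v(s)$, and all credits are reset to zero whenever a period ends. Before each round, as long as some site has $v(s)<2\Lambda u(s)$, we perform the *bonus step*

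$$B(a)\leftarrow B(a)+w_a(s)\ \text{ for all }a,\qquad v(s)\leftarrow v(s)+u(s),\tag{6}$$

and recompute (2). Appendix A.2 gives the order of the operations.

## 4 Main results

Let $D=n^4dk+\log N$ and $\iota=\log(DT)$. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants.

**Theorem 4.1 (Main result).** *Consider any adaptive environment with at most $S$ changes, where $S$ and $T$ are known.*

*(a) With bonus steps and $\gamma=\sqrt{n\log N/(dT)}$, Doubly Robust EXP4 satisfies*

$$\mathrm{Reg}_T\le9\sqrt{ndT\log N}+O\Big(d^2D\iota^4(S+1)\big(\mathbb E[S_T]+1\big)\Big).$$

*(b) Without bonus steps and with $\gamma=\sqrt{(n\log N+\Lambda)/(dT)}$, it satisfies*

$$\mathrm{Reg}_T\le9\sqrt{ndT\log N}+O\Big(\iota\sqrt{dD(S+1)T}\Big).$$

If $\gamma d>1/2$, the corresponding bound exceeds $T$, and the learner may play arbitrarily. Choosing the better tuning gives the rate in the abstract.

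**Optimality.** Let $g=\lceil\log_2(T+1)\rceil$ and $n=2g$. The *chain problem* has actions $a\in\{0,1\}^n$ and variables $X_i\in\{0,1,\bot\}$. The row of $X_i$ is $(i,X_{i-1},a_i)$, where $X_0=0$. The final mediator is $Z=X_n$. The loss is fixed and known:

$$\ell(0)=0,\qquad\ell(1)=1,\qquad\ell(\bot)=1/4.$$

**Theorem 4.2 (Lower bounds).** *Let $T\ge64$ and $0\le S\le T$. Every learner for the chain problem satisfies the following.*

*(a) Some adaptive environment with at most $S$ changes forces*

$$\mathrm{Reg}_T=\Omega\big(\sqrt T+\min\{S^2,\sqrt{ST}\}\big).$$

*(b) If its regret is at most $R\in[1,T/34]$ whenever there are no changes, then some adaptive environment with at most $17R$ changes forces $\mathrm{Reg}_T\ge T/16$.*

*(c) If changes to the rows of $X_1,\dots,X_g$ are not counted, then some adaptive environment with at most $S$ counted changes forces $\mathrm{Reg}_T=\Omega(\sqrt{ST})$.*

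*The same holds if $a_i$ may depend on $X_{i-1}$, that is, for MDPs with three states per step and two actions.*

For the chain problem, $D$ is polylogarithmic in $T$. Its minimax regret with $S=\lfloor T^s\rfloor$ adaptive changes is therefore $T^{\varphi(s)+o(1)}$, where

$$\varphi(s)=\begin{cases}1/2,&0\le s\le1/4,\\2s,&1/4\le s\le1/3,\\(1+s)/2,&1/3\le s\le1.\end{cases}$$

Tightness is a worst-case statement over graphs. A problem with few actions can be easier, since ignoring the graph gives $O(\sqrt{NT})$.

Part (b) shows that $S$ must be known. A learner that is optimal without changes suffers linear regret at $S=T^{1/2+o(1)}$, where $T^{3/4+o(1)}$ is attainable. Part (c) shows that it matters that $U$ acts only on the loss.

**Self-bounding.** Following Zimmert & Seldin (2021), we consider environments in which, for some action $a^\star$, gap $\Delta>0$, and $C\ge0$,

$$\mathrm{Reg}_T\ge\Delta\,\mathbb E\big|\{t\le T:A_t\ne a^\star\}\big|-C.\tag{7}$$

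This holds with $C=0$ if $a^\star$ is better than every other action by $\Delta$ in every round, even while the mechanisms and losses change.

**Theorem 4.3 (Best of both worlds).** *Let $c_1=100nd\log N$. There are a number $c_2=O\big(d^2D(S+1)^2\log^4(D(S+2))\big)$ and an algorithm, given $S$ and $T$, such that every adaptive environment with at most $S$ changes yields*

$$\mathrm{Reg}_T=O\big(\sqrt{c_1T}+c_2\log^2T\big).$$

*If (7) also holds, then $\mathrm{Reg}_T=O(\Gamma_T+\sqrt{C\Gamma_T})$, where $\Gamma_T=(c_1/\Delta+c_2)\log T$.*

All proofs are in Appendix B.

## 5 Conclusions

Sharing data through a causal model does not require known or fixed mechanisms. Against an adaptive adversary with a known budget of $S$ changes, the optimal worst-case dependence on $S$ and $T$ is $\sqrt T+\min\{S^2,\sqrt{ST}\}$. The quadratic term has the same source in both bounds: the learner must explore enough to exhaust the adversary's budget, and must do so again after each visible change.

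**Future work.** Our upper bounds also cover changes fixed before the game. Our lower bound reacts to the learner, so the optimal rate for oblivious changes with $S>T^{1/4}$ remains open. So do gradual drift and computational efficiency, since our algorithm enumerates both actions and tests.

## A Appendix

### A.1 Additional related literature

Sawarni et al. (2023) study simple regret on general graphs with unknown stationary mechanisms. Sussex et al. (2023) allow adversarial interventions on a fixed causal model. Yan et al. (2023) treat linear models with a budget on the deviation from a nominal model. Vernade et al. (2020) track a changing action-to-mediator map with a fixed loss map.

Several of our tools come from earlier work.

- Estimator (3) adapts doubly robust estimation (Robins et al., 1994; Kallus & Uehara, 2020).
- Rule (5) is an instance of defensive forecasting (Vovk et al., 2005).
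- Interval tests such as (1) are common in nonstationary bandits (Auer et al., 2019).
- Cancelling the largest importance weight with a negative regret term goes back to Agarwal et al. (2017). Jin et al. (2023) use a related amortized bonus.
- The parity gadget follows Abbasi-Yadkori et al. (2013) and Tian et al. (2021). Theorem 4.2(b) resembles the impossibility of adapting to comparator switches (Marinov & Zimmert, 2021).
- Theorem 4.3 modifies the reduction of Dann et al. (2023), with one copy of the base algorithm per probability level as in Jin et al. (2023).

### A.2 Pseudocode

Initialize $\widehat L=B=0$, $v=0$, and $\mathcal K_0^\theta=1$. In each round:

1. Compute (2). If bonus steps are enabled, repeat (6) and recompute (2) until $v(s)\ge2\Lambda u(s)$ for all $s$. Call the results $\pi_t,p_t,w_t$.
2. Compute the tests (4) and the baseline (5).
3. Play $A_t\sim p_t$, and observe the variables and $Y_t$.
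4. Add (3) to $\widehat L$, and update the capitals.
5. Apply (1) to each visited row. If a period ends, update that row's estimate and reset all credits.

## B Proofs

Sections B.1–B.4 prove Theorem 4.1. Sections B.5 and B.6 prove Theorems 4.2 and 4.3.

### B.1 Preliminaries

There are at most $(nkT^2+1)^{dk}$ rounded mechanisms. Hence $\log|\Theta|=O(\log N+(S+1)dk\iota)$, and

$$\Lambda=O\big(D(S+1)\iota^2\big).\tag{8}$$

Both tunings have the form $\gamma^2=\lambda/(dT)$ with $\lambda\ge\log2$. Thus $\gamma d\le1/2$ implies $\gamma\ge2\lambda/T\ge1/T$, and all importance weights are at most $T$.

We may assume that every $M_t$ is rounded. Indeed, apply to the environment's choices a fixed rule that rounds each entry up or down and preserves normalization. This creates no new changes. It alters the law of one round by at most $T^{-2}$ in total variation, so the two games can be coupled to agree with probability $1-1/T$. The regret moves by $O(1)$, and $\mathbb E[S_T]$ increases by at most one.

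Define the errors

$$e_{t,r}=H^2(M_{t,r},\widehat M_{t,r})\le2,\qquad\varepsilon_t=\sum_rq_{p_t}^{M_t}(r)e_{t,r}.$$

### B.2 Tracking with few updates

**Lemma B.1.** *With probability at least $1-2T^{-3}$, at most $d(S_T+1)(\log_2T+2)$ periods end, and $\sum_t\varepsilon_t\le\Lambda_0$.*

*Proof.* Fix a row, a starting visit, and a length $m$. Condition on everything before the outcome of the starting visit, and let $\mu$ be the row's distribution at that time. The probability that $m$ consecutive visits occur, all use $\mu$, and produce a given string $x$ is at most $\prod_j\mu(x_j)$. Summing over strings with empirical distribution $\nu$ gives at most $e^{-m\mathrm{KL}(\nu\|\mu)}\le e^{-mH^2(\nu,\mu)}$.

There are at most $(T+1)^k$ empirical distributions. A union bound shows that, with probability at least $1-T^{-3}$,

$$mH^2(\nu,\mu)\le\beta\tag{9}$$

for every row and every such window. Assume this event.

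The visits of a row split into at most $S_T+1$ *runs* with constant distribution. Suppose two consecutive completed periods, of lengths $L$ and $L'$, lie in one run. Apply (1), (9), and the triangle inequality to the window that ended the second period:

$$6\beta<2\beta+2m\beta/L.$$

Hence $L'\ge m>2L$, and a run contains at most $\log_2T+1$ completed periods. At most $S_T$ periods cross a boundary between runs, and at most one is unfinished. The row therefore has at most $(S_T+1)(\log_2T+2)$ periods.

Intersecting periods with runs gives at most $(S+1)(\log_2T+3)$ pieces per row. On a piece with $m+1$ visits the error $e$ is constant, and test (1) did not fire on the first $m$ of them. Thus $me\le2\beta+12\beta$, and the piece contributes at most $16\beta$. With $\zeta_t=\sum_{r\text{ visited}}e_{t,r}\in[0,2n]$, we obtain

$$\sum_t\zeta_t\le16\beta d(S+1)(\log_2T+3).$$

Finally, $\mathbb E_t\zeta_t=\varepsilon_t$ and $e^{-x}\le1-x/2$ on $[0,1]$. So $\exp\big(\sum_{j\le t}(\varepsilon_j/2-\zeta_j)/(2n)\big)$ is a supermartingale. By Markov's inequality, $\sum_t\varepsilon_t\le2\sum_t\zeta_t+12n\log T$ with probability at least $1-T^{-3}$. □

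### B.3 The bias is of second order

Fix a round and drop its index. Write $q=q^M$. Let $P_a$ and $\widehat P_a$ be the laws of $(X_1,\dots,X_n)$ under action $a$ and mechanisms $M$ and $\widehat M$. Put $H_b^2=\sum_ab(a)H^2(P_a,\widehat P_a)$.

**Lemma B.2.** *For every distribution $b$ on actions and every $\mathcal L\in\{\mathcal R_1,\dots,\mathcal R_n,\mathcal Z\}$,*

$$\sum_{s\in\mathcal L}\Big(\sqrt{q_b(s)}-\sqrt{\hat q_b(s)}\Big)^2\le H_b^2\le n\min\Big\{\sum_rq_b(r)e_r,\ \sum_r\hat q_b(r)e_r\Big\}.$$

*Proof.* Visits to distinct sites of $\mathcal L$ are disjoint events. The first inequality is therefore data processing for the joint law of the action and the variables.

For the second, let $P_a^{(i)}$ use $M$ up to $X_i$ and $\widehat M$ afterwards. Then $H^2(P_a^{(i)},P_a^{(i-1)})=\sum_{r\in\mathcal R_i}q_a(r)e_r$. Apply the triangle and Cauchy–Schwarz inequalities, and average over $a\sim b$. Exchanging $M$ and $\widehat M$ gives the other term of the minimum. □

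Define $\mathrm{bias}_t(b)=\sum_ab(a)\big(\mathbb E_t\hat\ell_t(a)-\bar\ell_t(a)\big)$.

**Lemma B.3 (One round).** *Suppose $w_b(s)\le W$ for all sites. Let $h$ be given by (4) with $\sigma=1$, $b_t=b$, and $M'_t=M$, and let $\xi=h(Z)(Y-c(Z))$. Then*

$$\big|\mathrm{bias}(b)-6W\,\mathbb E_t\xi\big|\le70n^4W\varepsilon,\qquad\mathbb E_t\xi^2\le4n^3\varepsilon.$$

*Proof.* Lemma B.2 gives $H_p^2\le n\varepsilon$. Since $\hat q_p\le2q_p+2(\sqrt{q_p}-\sqrt{\hat q_p})^2$, it also gives

$$\sum_r\hat q_p(r)e_r\le2\varepsilon+4nH_p^2\le6n^2\varepsilon.$$

From $\hat q_b\le W\hat q_p$ we conclude that

$$\sum_r\hat q_b(r)e_r\le6n^2W\varepsilon,\qquad H_b^2\le6n^3W\varepsilon.\tag{10}$$

*Decomposition.* For a prefix $y$ at which action $a$ visits row $r$, let

$$\delta_a(y)=\sum_x(M_r-\widehat M_r)(x)V_a(y,x),\qquad\delta_a(r)=\sum_xM_r(x)G_a(r,x).$$

Both are at most $\frac12\|M_r-\widehat M_r\|_1\le\sqrt{e_r}$ in absolute value. Telescoping $V_a$ along a trajectory, and then using the definition of $Q_a$, gives

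$$\sum_z(q_a-\hat q_a)(z)c(z)=\sum_yP_a(y)\delta_a(y),\qquad\sum_r\hat q_a(r)\delta_a(r)=\sum_y\widehat P_a(y)\delta_a(y).$$

Here $y$ ranges over all prefixes at which $a$ visits a row. Take the expectation of (3), and use these identities together with $w_a\hat q_p=\hat q_a$:

$$\begin{aligned}\mathrm{bias}(a)={}&\sum_z(w_aq_p-q_a)(z)\,(\ell-c)(z)\\&+\sum_rw_a(r)(q_p-\hat q_p)(r)\delta_a(r)-\sum_y(P_a-\widehat P_a)(y)\delta_a(y).\end{aligned}\tag{11}$$

We average over $a\sim b$ and bound the three sums.

*Second and third sums.* For $x,x'\ge0$ and $e\in[0,2]$,

$$|x-x'|\sqrt e\le3(\sqrt x-\sqrt{x'})^2+x'e.$$

This follows from $|x-x'|\le(\sqrt x-\sqrt{x'})^2+2\sqrt{x'}\,|\sqrt x-\sqrt{x'}|$ and the AM–GM inequality.

Taking $x'=q_p(r)$ bounds the absolute value of the second sum by $W(3nH_p^2+\varepsilon)\le4n^2W\varepsilon$. For the third, take $x'=\widehat P_a(y)$ and apply data processing at each prefix length. By (10), its absolute value is at most

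$$3nH_b^2+\sum_r\hat q_b(r)e_r\le24n^4W\varepsilon.$$

*First sum.* This equals $\sum_z(\alpha-\alpha')(\ell-c)$, where $\alpha=w_bq_p$ and $\alpha'=q_b$. We have

$$\sqrt\alpha-\sqrt{\alpha'}=\sqrt{w_b}\big(\sqrt{q_p}-\sqrt{\hat q_p}\big)+\big(\sqrt{\hat q_b}-\sqrt{q_b}\big).$$

Therefore

$$\chi:=\sum_z(\sqrt\alpha-\sqrt{\alpha'})^2\le2WH_p^2+2H_b^2\le14n^3W\varepsilon.$$

The terms with $\alpha'<4\alpha$ sum exactly to $6W\,\mathbb E_t\xi$. Each remaining term satisfies $|\alpha-\alpha'|\le3(\sqrt\alpha-\sqrt{\alpha'})^2$, so together they contribute at most $42n^3W\varepsilon$. Adding the three bounds proves the first claim.

Wherever $h\ne0$, we have $(\sqrt\alpha+\sqrt{\alpha'})^2\le9\alpha\le9Wq_p$. Hence $\mathbb E_t\xi^2\le\sum_zq_ph^2\le\chi/(4W)\le4n^3\varepsilon$. □

Let $w_a^\star=\max_{t,s}w_{t,a}(s)$.

**Lemma B.4 (Cumulative bias).** *With probability at least $1-3T^{-3}$, the conclusions of Lemma B.1 hold and, for every action $a$,*

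$$\Big|\sum_t\mathrm{bias}_t(a)\Big|\le2\Lambda\max\{1,w_a^\star\},\qquad\Big|\sum_t\mathrm{bias}_t(\pi_t)\Big|\le2\Lambda.$$

*Proof.* In round $t$ the total capital changes by $(Y_t-c_t(Z_t))\sum_\theta\mathcal K_{t-1}^\theta h_t^\theta(Z_t)$. By (5), this is nonpositive. All capitals are positive, so $\mathcal K_T^\theta\le|\Theta|$.

For $|\xi|\le1/2$ we have $1/(1+\xi)\le1-\xi+2\xi^2$. Thus, for each fixed test,

$$(\mathcal K_t^\theta)^{-1}\exp\Big(\sum_{j\le t}\mathbb E_j\big[\xi_j^\theta-2(\xi_j^\theta)^2\big]\Big)$$

is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-T^{-3}$ every test satisfies

$$\sum_t\mathbb E_t\xi_t^\theta\le2\sum_t\mathbb E_t(\xi_t^\theta)^2+\log(|\Theta|^2T^3).\tag{12}$$

Since (12) holds for all tests at once, we may select a test after the game. Take $M'_{1:T}=M_{1:T}$ and either sign. For $b=a$, let $W$ be the least power of two that is at least $\max\{1,w_a^\star\}$. For $b=(\pi_t)$, let $W=2$. Lemmas B.1 and B.3 and inequality (12) give

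$$\Big|\sum_t\mathrm{bias}_t(b_t)\Big|\le70n^4W\Lambda_0+6W\big(8n^3\Lambda_0+\log(|\Theta|^2T^3)\big)\le W\Lambda.\qquad\square$$

### B.4 The bonus and the regret bound

Let $J$ be the total number of bonus steps, and let $B(a)$ denote the final bonus.

**Lemma B.5.** *With bonus steps enabled, $B(a)\ge2\Lambda w_a^\star$ for every $a$, and*

$$\mathbb E[J]=O\big(d^2\Lambda\iota^2(\mathbb E[S_T]+1)\big).$$

*Proof.* Between two resets, $\widehat M$ is constant. For a site with $u(s)>0$, so is the ratio $w_a(s)/u(s)=\hat q_a(s)/\hat q_{a_s}(s)$. The bonus that $a$ has received through $s$ since the last reset is therefore $v(s)w_a(s)/u(s)$. When a round is played, this is at least $2\Lambda w_a(s)$. Bonuses never decrease, which proves the first claim.

After a reset, the first step at $s$ makes $v(s)\ge1$. Each later step multiplies $v(s)$ by more than $1+1/(2\Lambda)$, and requires $v(s)<2\Lambda/\gamma$. So there are $O(\Lambda\iota)$ steps per site between resets. By Lemma B.1, the expected number of resets is $O(d\iota(\mathbb E[S_T]+1))$. □

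*Proof of Theorem 4.1.* Consider the potential $\Phi=\eta^{-1}\log\sum_ae^{-\eta(\widehat L(a)-B(a))}$, which starts at $\eta^{-1}\log N$.

We have $|\hat\ell_t(a)|\le1+(n+1)/\gamma\le1/\eta$. A loss update therefore raises $\Phi$ by at most $-\langle\pi_t,\hat\ell_t\rangle+\eta\langle\pi_t,\hat\ell_t^2\rangle$. Since $e^x\le1+2x$ on $[0,1]$, a bonus step raises it by at most $2w_\pi(s)\le4$. At the end, $\Phi\ge B(a)-\widehat L(a)$. Thus

$$\sum_t\langle\pi_t-\boldsymbol e_a,\hat\ell_t\rangle\le\frac{\log N}\eta+\eta\sum_t\langle\pi_t,\hat\ell_t^2\rangle+4J-B(a).\tag{13}$$

By Cauchy–Schwarz, $\hat\ell(a)^2\le(n+2)\big(1+\sum_{s\text{ visited}}w_a(s)^2\big)$. Moreover, $\sum_a\pi(a)w_a(s)^2\le2u(s)$ and $\hat q_p(s)u(s)\le1$. Lemma B.2 gives

$$\sum_sq_p(s)u(s)\le2d+\frac{2(n+1)H_p^2}\gamma\le2d+\frac{4n^2\varepsilon}\gamma.$$

As $\eta(n+2)\le\gamma$, it follows that

$$\eta\,\mathbb E_t\langle\pi_t,\hat\ell_t^2\rangle\le5\gamma d+8n^2\varepsilon_t.$$

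Playing $p_t$ in place of $\pi_t$ costs at most $\gamma d$ per round. Take expectations in (13), and use Lemma B.4 to pass from estimates to losses. Each bias is at most $4nT$ in absolute value and $\varepsilon_t\le2n$, so the failure event contributes $O(\Lambda)$. The regret against $a$ is at most

$$\frac{3n\log N}\gamma+6\gamma dT+4\,\mathbb E[J]+\mathbb E\big[2\Lambda w_a^\star-B(a)\big]+O(\Lambda).$$

For (a), apply Lemma B.5 and (8).

For (b), we have $J=B(a)=0$ and $w_a^\star\le1/\gamma$. This gives $9\sqrt{dT(n\log N+\Lambda)}+O(\Lambda)$. Here $\gamma d\le1/2$ forces $\Lambda\le T$, so (8) completes the proof. □

### B.5 Lower bounds

**Lemma B.6.** *Let $K,m\in\{1,\dots,T\}$. In the chain problem there is an environment with $K-1$ changes and the following property. Any learner with regret at most $Km/16$ in it has regret at least $(\lfloor T/K\rfloor-m)/8$ in some adaptive environment with at most $K-1+m$ changes.*

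*Proof.* Call the first $g$ bits of an action its *address*, and the last $g$ bits its *key*. Split the game into phases $j=1,\dots,K$, each of length at least $\lfloor T/K\rfloor$. The value $\bot$ is always passed on to the next variable.

*Reference environment.* In phase $j$ and for $i\le g$, set $X_i=0$ if $X_{i-1}=0$ and $a_i$ is the $i$th bit of $j$. Otherwise set $X_i=\bot$. For $i>g$, let $X_i$ be a fair bit unless $X_{i-1}=\bot$.

A *probe* is a round in which the address equals the current phase. A probe has mean loss $1/2$, and every other round has loss $1/4$. Address zero never probes, so the regret is one quarter of the expected number of probes.

If this regret is at most $Km/16$, some phase $j$ has at most $m/4$ expected probes. Since $2^g\ge m$, some key $\kappa=(\kappa_i)_{i>g}$ is used by at most $1/4$ of a probe of that phase in expectation. Let $\mathcal G$ be the event that phase $j$ has fewer than $m$ probes and that none of them uses $\kappa$. Markov's inequality gives $\mathbb P(\mathcal G)\ge1/2$.

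*Alternative environment.* Modify phase $j$ only. At its start, draw bits $F_i(0),F_i(1)$ for $i>g$, uniformly subject to

$$\bigoplus_{i>g}F_i(\kappa_i)=0.$$

For $i>g$, set $X_i=X_{i-1}\oplus F_i(a_i)$ unless $X_{i-1}=\bot$. Redraw $F$ independently after each of the first $m-1$ probes. After the $m$th probe, set $X_g=\bot$ for the rest of the phase. This uses at most $K-1+m$ changes.

Rounds that are not probes reveal nothing about $F$. For a key other than $\kappa$, the bits $(F_i(a_i))_{i>g}$ are independent and fair, because the constraint involves a bit outside this list. Hence every history in $\mathcal G$ has the same probability in both environments. This remains true if $a_i$ depends on $X_{i-1}$. So $\mathbb P(\mathcal G)\ge1/2$ in the alternative as well.

The action $(j,\kappa)$ has loss zero in phase $j$ up to and including the $m$th probe, and loss $1/4$ at all other times. It is optimal in every round. On $\mathcal G$, the learner loses $1/4$ against it in at least $\lfloor T/K\rfloor-m$ rounds. □

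*Proof of Theorem 4.2.* Letting $X_n$ be a Bernoulli variable that depends only on $a_n$ embeds a stationary two-armed bandit. This gives $\Omega(\sqrt T)$ (Auer et al., 2002), and settles (a) and (c) for $S\le1$.

For $S\ge2$, put $m=\min\{\lceil S/2\rceil,\lfloor T/64\rfloor\}$, so that $m=\Omega(S)$. Every $K\le\sqrt{T/m}$ satisfies $\lfloor T/K\rfloor-m\ge\frac38\sqrt{mT}$.

For (a), take $K=\min\{m,\lfloor\sqrt{T/m}\rfloor\}$. Then $K-1+m\le S$ and $Km\ge\min\{m^2,\sqrt{mT}/2\}$. Apply Lemma B.6.

For (c), take $K=\lfloor\sqrt{T/m}\rfloor$. The rows of $X_{g+1},\dots,X_n$ change at most $m+1\le S$ times.

For (b), use instead $K=1$ and $m=\lceil16R\rceil\le17R\le T/2$. □

### B.6 Self-bounding

For $x\ge1$ we have $x\log^4(Dm)\le\sqrt m+O(x\log^4(Dx))$. Theorem 4.1(a) therefore gives regret at most $\sqrt{c_1m}+c_2$ for each horizon $m\ge S+2$ and each subset of actions. We take $c_2\ge\max\{c_1,S+2\}$, of the stated order. The bound also holds if the game is stopped early, since the environment may set all later losses to zero.

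**Rebates.** Let $m_0=\lceil c_2^2/c_1\rceil$. A *copy* first plays a fixed action for $\lceil2\sqrt{c_1m_0}\rceil$ rounds, with a rebate of $2$ per round. It then runs Doubly Robust EXP4 afresh on blocks of lengths $m_0,2m_0,4m_0,\dots$. In a block of length $m$, the rebate is $\sqrt{8c_1/m}\le3$ per round.

A block of length $m$ has conditional expected regret at most $2\sqrt{c_1m}$. The rebates of the preceding stage pay for it, and the initial rebates also cover the initial rounds. Consequently:

- at any bounded stopping time, a copy's expected regret minus its expected rebates is nonpositive;
- its first $m$ rebates sum to $O(\sqrt{c_1m}+c_2)$.

**One epoch.** An epoch has a candidate action and fresh copies $j=0,1,\dots$ that run on the other actions. Time is counted from the start of the epoch. A two-armed master plays the candidate with probability $1-x_t$.

Otherwise it samples an action from copy $j_t=\lceil\log_2(1/x_t)\rceil$. Before that sample is drawn, it decides with probability $2^{-j_t}/x_t$ that the round will be *fed* to the copy. A copy advances only on rounds fed to it. It thus faces an adaptive environment with at most $S$ changes.

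The master's loss is $Y_t$, minus the current rebate of copy $j_t$ if the second arm was used. After rescaling this loss to $[0,1]$, the master runs follow-the-regularized-leader with importance weighting and regularizer $4\sqrt t\,(1-\sqrt x-\sqrt{1-x})$.

**Lemma B.7.** *If an epoch ends at a stopping time $\tau\le T$, its expected regret against any action is*

$$O\Big(\mathbb E\sqrt{c_1\min\Big\{\tau,\ \log T\sum_{t\le\tau}x_t\Big\}}+c_2\log T\Big).$$

*Proof.* We use the standard pathwise decomposition into stability and penalty (Zimmert & Seldin, 2021). Let $y=\min\{x_t,1-x_t\}$, and let $\omega$ be the loss estimate of the less likely arm minus that of the other. Then $\omega\ge-2$ and $\mathbb E_t\omega^2\le2/y$. The stability term is at most

$$\sup_{y'\ge0}\Big\{\omega(y-y')-\frac{2\sqrt t\,(\sqrt{y'}-\sqrt y)^2}{\sqrt y}\Big\}=\frac{2\omega^2y^{3/2}}{4\sqrt t+2\omega\sqrt y}\le\frac{2\omega^2y^{3/2}}{\sqrt t}.$$

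The penalty term is at most $4\sqrt{y/t}$. So the master's regret against either arm is $O(\mathbb E\sum_{t\le\tau}\sqrt{x_t/t})$. This obeys the claimed bound, by $x_t\le1$ and by Cauchy–Schwarz.

A round with $j_t=j$ is fed with probability exactly $2^{-j}$. On such rounds, the expected rebated regret of the second arm against a non-candidate action is $2^j$ times that of copy $j$. It is therefore nonpositive. It remains to bound the rebates that the master receives.

Levels $j>\log_2T$ are used $O(1)$ times in expectation. Since $x_t<2^{1-j_t}$, each other level contributes $O(\mathbb E\sqrt{c_1n_j}+c_2)$, where $n_j$ counts the rounds fed to copy $j$. Put $\nu_{j,t}=2^{-j}|\{i\le t:j_i=j\}|$. By the AM–GM inequality,

$$2\sqrt{n_j}\le\sqrt{1+\nu_{j,\tau}}+\sum_{t\le\tau}\frac{\mathbb 1(t\text{ is fed to }j)}{\sqrt{1+\nu_{j,t}}}.$$

Taking expectations gives $\mathbb E\sqrt{n_j}\le\frac32\mathbb E\sqrt{1+\nu_{j,\tau}}$. Finally,

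$$\sum_{j\le\log_2T}\sqrt{\nu_{j,\tau}}\le\min\Big\{4\sqrt\tau,\ \sqrt{(1+\log_2T)\textstyle\sum_{t\le\tau}x_t}\Big\}.\qquad\square$$

*Proof of Theorem 4.3.* Let $\tau_0=\lceil c_2^2\log T/c_1\rceil$, and let $\tau_e$ be the length of epoch $e$. The first candidate is arbitrary. Epoch $e$ ends as soon as its length is at least $2\tau_{e-1}$ and some non-candidate action has been played in more than half of its rounds. That action becomes the next candidate.

The lengths of completed epochs grow geometrically. Summing Lemma B.7 therefore proves the first bound.

For the second, let $\Xi$ count the rounds with $A_t\ne a^\star$. There are three cases.

- A completed epoch with candidate $a^\star$ has $\tau_e<2\Xi$.
- If the candidate is not $a^\star$ and $\tau_e\le2\tau_{e-1}$, then $e=1$ or $\tau_{e-1}<2\Xi$.
- If the candidate is not $a^\star$ and $\tau_e>2\tau_{e-1}$, then $a^\star$ filled at most half of the first $\tau_e-1$ rounds, so $\tau_e\le2\Xi+1$.

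Thus every epoch has length at most $4\Xi+2\tau_0$, except possibly a last one with candidate $a^\star$. In particular, there are $O(\sqrt{1+\Xi/\tau_0})$ epochs. In an epoch with candidate $a^\star$, the number $x_t$ is the conditional probability of not playing $a^\star$, and the sum of these probabilities over the game has mean $\mathbb E[\Xi]$.

Apply Lemma B.7 with the second term of the minimum in the exceptional epoch, and with the first term elsewhere. Jensen's inequality gives

$$\mathrm{Reg}_T=O\Big(\sqrt{c_1\,\mathbb E[\Xi]\log T}+c_2\log T\Big).$$

By (7), $\mathbb E[\Xi]\le(\mathrm{Reg}_T+C)/\Delta$. Solving the resulting quadratic inequality completes the proof. □
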